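# Estimation of Extreme Quantile Regions of Log-concave Distributions without Extreme Value Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the part of $\mathbb R^d$ where the density, or the halfspace depth, is so low that its probability is a given $p\le 1/n$, with $n$ the sample size and $d$ fixed. Estimating such a region with vanishing relative error is usually based on an extreme value condition. We show that log-concavity can replace that condition, provided the density decays no faster than a Weibull tail along at least one ray. A tuning-free estimator then recovers the likelihood-based region, and the conditional distribution on it, for all $n$ outside a set of logarithmic density zero, if $\log(1/np)=o(\sqrt{\log n/\log\log n})$. When the volumes of the level sets of $-\log f$ grow like a power, the range is $o(\sqrt{\log n})$. The minimax relative error in that range, averaged over sample sizes, has the exact order $(\log(1/np)+\log\log n)^2/\log n$. This range cannot be enlarged, and the exceptional sample sizes cannot be avoided. The same results hold for depth-based regions under an additional comparability condition with a known constant. That condition holds for a wide class of smooth densities and cannot be omitted when $d\ge3$.

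**Key words.** Brunn–Minkowski inequality, extreme value statistics, halfspace depth, light tails, log-concavity, minimax rate, multivariate quantile.

**JEL codes.** C13, C14.

## 1. Introduction

Let $X$ be a random vector in $\mathbb R^d$, $d\ge2$, with distribution $P$ and density $f$. The outlyingness of a point $x$ can be measured by its likelihood $f(x)$ or by its halfspace depth
$$HD(x,P)=\inf\{P(H): H\ni x \text{ a closed halfspace}\}.$$
For a function $\varphi\ge0$ and a measure $\mu$, let $\mathcal Q(\varphi,\mu;p)$ be the union of all sets $\{\varphi\le\beta\}$ of $\mu$-measure at most $p$. The likelihood-based and the depth-based quantile regions are
$$\mathcal Q^L(p)=\mathcal Q(f,P;p),\qquad \mathcal Q^D(p)=\mathcal Q(HD(\cdot,P),P;p).$$
They serve to flag outliers and to delimit stress scenarios. For $p\le1/n$ they contain at most one of $n$ observations on average, so they must be estimated by extrapolation. The appropriate criterion for an estimator $\widehat{\mathcal Q}$ of $\mathcal Q$ is the relative error $P(\mathcal Q\Delta\widehat{\mathcal Q})/p$.

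Cai et al. (2011) showed that this error can be made to vanish for $\mathcal Q^L$, and He and Einmahl (2014) did so for $\mathcal Q^D$. Both papers assume multivariate regular variation. Remote regions are then nearly dilates of each other, and one estimates their common shape and inflates it. For light tails a limit shape is not enough. Rescaling a Gaussian contour by a factor $1+1/\log n$ already changes the probability outside it by a constant factor.

This paper shows that for light tails extrapolation is possible without any limit shape or limit distribution. Our basic assumption is qualitative.

**Assumption 1.** *The density $f$ is log-concave.*

The reason it suffices is geometric. Log-concavity confines the unobserved level sets to a linear extrapolation of two observed ones. The Brunn–Minkowski inequality bounds the volume that this extrapolation wastes by the curvature of a single concave function of one variable. Under a weak growth condition, such a function is nearly linear at most levels.

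The other consistency results for the relative error that we know of require heavy tails (Einmahl et al., 2013), or ellipticity together with a univariate extreme value condition (Pere et al., 2025). Einmahl et al. (2015) extrapolate the multivariate depth function under regular variation. For light tails, Balkema and Embrechts (2007) develop a limit theory on remote halfspaces, and Nolde and Wadsworth (2022) and Wadsworth and Campbell (2024) work with limit sets of sample clouds. The estimators of de Valk (2016) reach much smaller probabilities than ours, but their consistency is on the logarithmic scale. Fresen (2013) compares convex hulls, depth regions and density level sets of log-concave distributions, and Lemma 3 below is of that kind.

Our estimator starts from a known device, the intersection of a confidence set with a shape constraint; see Hengartner and Stark (1995), Dümbgen et al. (2017) and Walther et al. (2022). Lam and Mottet (2017) use convexity for worst-case univariate tail bounds. The idea that prediction may succeed at most times, though not at every time, appears in another setting in Drucker (2013). What we add is that the worst-case log-concave tail is asymptotically the true tail beyond the data, in every dimension and at the optimal rate.

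Section 2 defines the estimators and states the upper and lower bounds. Section 3 gives examples, and Section 4 contains the proofs.

## 2. Main Results

Let $X_1,\dots,X_n$ be a random sample from $P$, with empirical measure $P_n$. Let $\mathcal F$ be the class of log-concave densities, each in the version for which $\{f>0\}$ is open. With $\lambda$ Lebesgue measure and $M=\sup f$, define
$$V(t)=M\lambda\{f>Me^{-t}\},\qquad r(t)=V(t)^{1/d},\qquad \rho(t)=\big(M\lambda\{HD(\cdot,P)>e^{-t}\}\big)^{1/d}.$$
These functions are affine invariant. Both $r$ and $\rho$ are concave where they are positive; see Section 4. Primes denote right derivatives. We always have $r'(t)/r(t)\le1/t$, and we ask for a weak converse.

**Assumption 2.** *There are $m\ge1$ and $c_0>0$ such that $r'(t)/r(t)\ge c_0t^{-m}$ for all $t\ge1$.*

For depth-based regions we also need that points of extreme depth have extreme likelihood.

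**Assumption 3.** *There is an $\omega\ge1$ such that $\mathcal Q^D(p)\subset\mathcal Q^L(\omega p)$ for all $p>0$.*

For $a,b\ge1$, let $\mathcal G(a,b)$ be the class of densities $e^{-g}$ with $g$ convex and $C^2$, and
$$b^{-1}\|x\|^a-b\le g(x)\le b\|x\|^a+b,\qquad \|D^2g(x)\|\le b(1+\|x\|)^{a-2}.$$

**Proposition 1.** *Let Assumption 1 hold.*

*(a) If $f(x_0+te)\ge\exp(-t^k)$ for some $x_0$, some $e\neq0$, some $k\ge1$ and all large $t$, then Assumption 2 holds.*

*(b) If $V(t)\asymp t^k$ on $[1,\infty)$ for some $k>0$, then Assumption 2 holds with $m=1$.*

*(c) If $f\in\mathcal G(a,b)$, then Assumptions 2 and 3 hold with $m=1$, and with $c_0$ and $\omega$ depending only on $d,a,b$.*

We now construct the estimators. Let $\mathcal E$ consist of all closed ellipsoids and closed halfspaces. Put $v=(d+1)(d+2)/2$ and
$$\zeta_n=2\sqrt{\frac{v\log(2n+1)+\log(8n)}{n}},\qquad 
\mathcal F_n=\Big\{\tilde f\in\mathcal F:\ \sup_{E\in\mathcal E}\big|\tilde P(E)^{1/2}-P_n(E)^{1/2}\big|\le\zeta_n\Big\},$$
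where $\tilde P$ has density $\tilde f$. With $\sup\emptyset=0$, define the lower semicontinuous envelopes
$$\hat f(x)=\sup_{\tilde f\in\mathcal F_n}\tilde f(x),\qquad \widehat{HD}(x)=\sup_{\tilde f\in\mathcal F_n}HD(x,\tilde P),$$
and let $\widehat P$ be the measure with density $\hat f$. The estimated regions are
$$\widehat{\mathcal Q}^L(p)=\mathcal Q(\hat f,\widehat P;p),\qquad 
\widehat{\mathcal Q}^D(p)=G\cap\mathcal Q\big(\widehat{HD},\widehat P(\cdot\cap G);p\big),\quad G=\widehat{\mathcal Q}^L(2\omega p).$$
The first has no tuning parameter. The second uses only $\omega$.

**Proposition 2.** *Both estimators are affine equivariant. Under Assumption 1, for every $n$, the event $\Omega_n=\{f\in\mathcal F_n\}$ has probability at least $1-1/n$. On $\Omega_n$ we have $f\le\hat f$ and $HD(\cdot,P)\le\widehat{HD}$, and both estimated regions have $P$-probability at most $p$, for all $p$.*

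For $(\mathcal Q,\widehat{\mathcal Q})$ of either type, we use the loss
$$L_n=\frac1p\int\big|\hat f\,1_{\widehat{\mathcal Q}}-f\,1_{\mathcal Q}\big|\,d\lambda\ \le\ 2 .$$
This is the $L_1$ error for the conditional density of $X$ given $X\in\mathcal Q$. On $\Omega_n$ it dominates $P(\mathcal Q\Delta\widehat{\mathcal Q})/p$.

Put $B_0=d(m+3)+1$ and $B=10B_0$, and write
$$w=\log\frac1{np}+\log\log n,\qquad J=\Big[\log n-B\log\log n,\ \log\frac1p+B\log\log n\Big].$$
The curvature of $r$ on $J$ is measured by $\kappa(r)=\log\{r'(\min J)/r'(\max J)\}$, and $\kappa(\rho)$ is defined in the same way.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There are $C$ and $n_0$, depending only on $d,m,c_0$, such that the following holds on $\Omega_n$ for $n\ge n_0$ and $n^{-2}\le p\le n^{-1}$.*

*(a) For the likelihood-based region, $L_n\le C\{w\kappa(r)+1/\log n\}$.*

*(b) For the depth-based region, if Assumption 3 also holds, $L_n\le C\omega\{w\kappa(r)+w\kappa(\rho)+1/\log n\}$.*

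The curvature terms are automatically small for most $n$. To state this, define the risk of an arbitrary estimator and its logarithmic average by
$$R_n=\mathbb E\min\Big\{1,\frac{P(\mathcal Q\Delta\widehat{\mathcal Q})}{p}\Big\},\qquad 
\langle R_n\rangle_N=\frac{\sum_{n=N}^{N^2}R_n/n}{\sum_{n=N}^{N^2}1/n}.$$
Expectations are outer expectations where necessary. A set $\mathcal N\subset\mathbb N$ has logarithmic density one if $\sum_{n\in\mathcal N,\,n\le N}1/n\sim\log N$. Put $\Lambda_n=1$ if $m=1$, and $\Lambda_n=\log\log n$ if $m>1$. The following is our main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and for the depth-based region also Assumption 3. Let $p=p_n\le1/n$.*

*(a) If $N\ge16$ and $\log(1/np_n)\le Z$ for $N\le n\le N^2$, then*
$$\langle R_n+\mathbb EL_n\rangle_N\le C\,\Lambda_N\,\frac{(Z+\log\log N)^2}{\log N},$$
*where $C$ depends only on $d,m,c_0$ and, in the depth-based case, on $\omega$.*

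*(b) If $\log(1/np_n)=o\big(\sqrt{\log n/\Lambda_n}\big)$, then there is a set $\mathcal N$ of logarithmic density one, which may depend on $f$ and $(p_n)$, such that*
$$\frac{P(\mathcal Q\Delta\widehat{\mathcal Q})}{p_n}\xrightarrow{\mathbb P}0\quad\text{and}\quad L_n\xrightarrow{\mathbb P}0,\qquad n\to\infty,\ n\in\mathcal N .$$

For $m=1$, the rate and the range are optimal, and the exceptional set is unavoidable.

**Theorem 3.** *There are $b,c>0$, depending only on $d$, such that the following holds for either type of region and every sequence of estimators.*

*(a) For all large $N$, all $Z\ge0$ and $p_n=e^{-Z}/n$,*
$$\sup_{f\in\mathcal G(2,b)}\langle R_n\rangle_N\ge c\min\Big\{1,\frac{(Z+\log\log N)^2}{\log N}\Big\}.$$

*(b) If $\liminf\log(1/np_n)/\sqrt{\log n}>0$, then for some $f\in\mathcal G(2,b)$ the risk does not tend to zero along any set of logarithmic density one.*

*(c) If $p_n=1/n$, then $\limsup R_n>0$ for some $f$ satisfying Assumptions 1–3 with $m=1$.*

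Under regular variation, depth-based regions need weaker assumptions than likelihood-based ones, as He and Einmahl (2014) point out. Under log-concavity the order is reversed.

**Proposition 3.** *Let $d\ge3$. There is a $c>0$ with the following property. For all large $n$ and all $p\le1/n$, there are two densities satisfying Assumptions 1 and 2, with $m=1$ and $c_0=1/d$, such that every estimator of $\mathcal Q^D(p)$ has $R_n\ge c$ at one of them.*

**Remark 1.** We have $|\widehat P(A\cap\widehat{\mathcal Q})-P(A)|\le pL_n$ simultaneously for all Borel sets $A\subset\mathcal Q$. Hence, whenever $L_n\to0$, every failure set in $\mathcal Q$ with probability of order $p$ is estimated with vanishing relative error, whatever its shape.

**Remark 2.** The ratio $r'/r$ is nonincreasing. The proof of Theorem 2(a) for $\mathcal Q^L$ therefore uses Assumption 2 only at $t=6\log N$. If the support of $f$ is unbounded, then $r$ is unbounded, so $r'(t)/r(t)\ge t^{-2}$ for arbitrarily large $t$. Thus for every log-concave density with unbounded support, that bound holds with $m=2$ for infinitely many $N$.

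**Remark 3.** The estimators are defined by optimization over $\mathcal F_n$, and we do not address their efficient computation. Regularly varying distributions are not log-concave, so our theorems do not contain that of He and Einmahl (2014). We do not know whether Assumption 3 can be dropped when $-\log f$ grows polynomially in every direction.

## 3. Examples

We illustrate the assumptions with four classes of distributions.

- Let $f$ be log-concave, with $f(x)\le\exp(C-c\|x\|^a)$ everywhere and $f(x)\ge\exp(-C-C\|x\|^a)$ on a translate of an open cone. Then $V(t)\asymp t^{d/a}$, and Theorem 2 applies to $\mathcal Q^L$ with $m=1$. No smoothness is needed, and the support may have an unknown boundary.

- Let $f\propto\exp(-\|x\|_*^a)$ for an arbitrary norm $\|\cdot\|_*$, or $f\propto\exp(-\sum_i|x_i|^{a_i})$, with exponents at least one. Then $V$ is an exact power, and Theorem 1(a) gives $L_n\le Cw^2/\log n$ on $\Omega_n$ for *every* large $n$. If the exponents equal one, then $\kappa(r)=0$, and consistency holds down to $p=n^{-2}$.

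- Normal, skew-normal and hyperbolic densities belong to classes $\mathcal G(a,b)$. So does $f\propto\exp(-\sum_i|x_i|^a)$ for $a\ge2$, and so does every $e^{-g}$ with $g\in C^2$ and $cI\le D^2g\le CI$. Theorem 2 applies to both types of region.

- Let $f\propto\exp\{-\|x\|^2-\sum_{j\ge1}(\|x\|-4^j)_+(3\cdot4^j-\|x\|)_+\}$. The radial slope of $-\log f$ doubles abruptly at each radius $4^j$, so $\|X\|$ is in no max-domain of attraction. Theorem 2 still applies to both types of region, with $m=1$.

## 4. Proofs

Constants $c,C>0$ may change from line to line and depend only on the parameters of the class under consideration. We use the Brunn–Minkowski inequality
$$\lambda(A+A')^{1/d}\ge\lambda(A)^{1/d}+\lambda(A')^{1/d}$$
for nonempty bounded open sets. We also use John's theorem: a convex body contains an ellipsoid whose concentric $d$-fold dilate contains the body. See Schneider (2014) for both.

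If $\varphi$ is log-concave, the sets $A(t)=\{\varphi>e^{-t}\}$ satisfy
$$\mu A(t)+(1-\mu)A(u)\subset A(\mu t+(1-\mu)u),\qquad 0\le\mu\le1.\tag{1}$$
This applies to $f$. It also applies to $HD(\cdot,P)$, which is the infimum over $u$ of the log-concave functions $x\mapsto\mathbb P(u^TX\ge u^Tx)$ (Prékopa, 1973). The concavity of $r$ and $\rho$ follows from (1) and the Brunn–Minkowski inequality.

Since $\int_0^\infty e^{-t}V(t)\,dt=1$ and $r(t)/t$ is nonincreasing, we have for $t\ge1$
$$c\le V(t)\le Ct^d,\qquad T(t):=P(f\le Me^{-t})=\int_t^\infty e^{-y}V'(y)\,dy\le Ct^de^{-t}.\tag{2}$$

**Proof of Proposition 1.** By concavity, $r(t^*)\ge2r(t)$ implies $r'(t)/r(t)\ge1/t^*$.

(a) For large $t$, the set $\{f>Me^{-t}\}$ contains the convex hull of a fixed ball and the point $x_0+ct^{1/k}e$. Hence $V(t)\ge ct^{1/k}$, and by (2) we can take $t^*=Ct^{dk}$.

(b) Take $t^*=Ct$.

(c) The growth bounds give $V(t)\asymp t^{d/a}$, so (b) applies. Let $t$ be large and put
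$$R=t^{1/a},\qquad S_t=\{g=t\},\qquad \beta(t)=e^{-t}R^dt^{-(d+1)/2}.$$
Since $V'(t)\asymp V(t)/t$, we have $\tau(t):=P(g\ge t)\asymp e^{-t}R^d/t$. For $x\in S_t$, the growth bounds and convexity give $\|x\|\asymp R$ and $\|\nabla g(x)\|\asymp t/R$. Also $\|D^2g\|\le Ct/R^2$ within distance $cR$ of $x$.

Taylor's formula has two consequences. First, a ball of radius $cR$ contained in $\{g\le t\}$ touches $S_t$ at $x$. Second, $g\le t+C$ on the cylinder centered at $x$ with axis along $\nabla g(x)$, height $R/t$ and radius $R/\sqrt t$. Every halfspace containing $x$ contains at least half of this cylinder. Therefore
$$HD(x,P)\ge c\beta(t),\qquad x\in S_t.\tag{3}$$

We next show that (3) can be reversed on a fixed proportion of $S_t$. For a unit vector $u$, let $H_u$ be the closed halfspace beyond the tangent plane of $S_t$ with outer normal $u$. Let $y$ be at distance $h>0$ from $\{g\le t\}$. Convexity gives $g(y)-t\ge cht/R$. The inner ball at the nearest point shows that $\{u:y\in H_u\}$ has spherical measure at most $C(h/R)^{(d-1)/2}$. By Fubini's theorem,
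$$\int P(H_u)\,du\le Ct^{-(d-1)/2}\int_{\{g\ge t\}}(g-t)^{(d-1)/2}\,dP\le C\beta(t).$$
So $P(H_u)\le C_0\beta(t)$ for at least half of the directions.

The Gauss curvature of $S_t$ is at most $CR^{1-d}$. The points of $S_t$ with these normals therefore have area at least $cR^{d-1}$, and their depth is at most $C_0\beta(t)$. The coarea formula over the levels in $[t,t+1]$ yields
$$P\big(HD\le C_0\beta(t)\big)\ge c\tau(t).$$

Now let $p$ be small and let $\beta>0$ satisfy $P(HD\le\beta)\le p$. Then $\beta\le p$, because every halfspace of probability at most $\beta$ lies in $\{HD\le\beta\}$. So $\beta=C_0\beta(t)$ for a large $t$, and $\tau(t)\le Cp$. By (3) and the convexity of $\{HD>\beta\}$, we have $\{HD\le\beta\}\subset\{g\ge t-C\}$. The latter set has probability at most $Cp$. This proves Assumption 3 for small $p$. Enlarging $\omega$ covers the other $p$, since $\mathcal Q^L(q)=\mathbb R^d$ for $q\ge1$. □

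**Proof of Proposition 2.** Equivariance follows from the affine invariance of $\mathcal E$ and $\mathcal F$.

The sets in $\mathcal E$ are nonnegativity sets of quadratic polynomials. They therefore pick out at most $(2n+1)^v$ subsets of any $2n$ points. The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) then show that each of
$$P(E)-P_n(E)\le\zeta_nP(E)^{1/2},\qquad P_n(E)-P(E)\le\zeta_nP_n(E)^{1/2}$$
holds for all $E\in\mathcal E$ with probability at least $1-1/(2n)$. Together they imply $f\in\mathcal F_n$. The remaining claims follow from the definition of the envelopes and from $\widehat P(\widehat{\mathcal Q})\le p$. □

The proof of Theorem 1 requires four lemmas. Until the end of the proof of Theorem 2, Assumptions 1 and 2 are in force, $n$ is large and we work on $\Omega_n$. By equivariance we take $M=1$. Write
$$\sigma=\log n,\quad \ell=\log\sigma,\quad \varepsilon=\sigma^{-2},\quad\theta=\sigma^{-m-3},\quad s=\min J+2 .$$
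Then $J\subset[\sigma/2,3\sigma]$, its length is at most $2Bw$, and $w\le2\sigma$.

Let $K(t)=\{f>e^{-t}\}$ and $D(t)=\{HD(\cdot,P)>e^{-t}\}$. For $\tilde f\in\mathcal F_n$, define $\tilde K(t)$ and $\tilde D(t)$ by the same formulas. Let $K_a(t)$ be the dilate of $K(t)$ by the factor $a$ about the center of its John ellipsoid.

**Lemma 1.** *Let $\Phi$ be a nonempty family of lower semicontinuous log-concave functions. Let $I$ and $O$ be nonempty bounded open convex sets with $I\subset\{\varphi>e^{-(s-1)}\}$ and $\{\varphi>e^{-s}\}\subset O$ for all $\varphi\in\Phi$. Then, for $t\ge s$,*
$$\lambda\Big\{\sup_{\varphi\in\Phi}\varphi>e^{-t}\Big\}^{1/d}\le\lambda(O)^{1/d}+(t-s)\big(\lambda(O)^{1/d}-\lambda(I)^{1/d}\big).$$

*Proof.* By (1) with $\mu=1/(t-s+1)$ and $u=s-1$,
$$\{\varphi>e^{-t}\}+(t-s)I\subset(t-s+1)O .$$
Take the union over $\varphi$ and apply the Brunn–Minkowski inequality. □

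**Lemma 2.** *For all $\tilde f\in\mathcal F_n$,*
$$K_{1-\theta}(s-1-\varepsilon)\subset\tilde K(s-1),\qquad\tilde K(s)\subset K_{1+\theta}(s+\varepsilon),\tag{4}$$
$$D(s-1-\varepsilon)\subset\tilde D(s-1),\qquad\tilde D(s)\subset D(s+\varepsilon).\tag{5}$$

*Proof.* On $\mathcal E$ we have $|\tilde P^{1/2}-P^{1/2}|\le2\zeta_n\le C\sqrt{\sigma/n}$. For every fixed $c>0$ and all $u\le s+1$, the choice of $B$ gives
$$(c\theta^d)^{1/2}\big(e^{-u/2}-e^{-(u+\varepsilon)/2}\big)>2\zeta_n\tag{6}$$
for large $n$. The square roots of the two depth functions differ by at most $2\zeta_n$, so (5) follows.

By (6), there is no ellipsoid of volume at least $c\theta^d$ on which one of $f,\tilde f$ is at least $e^{-u}$ and the other is at most $e^{-u-\varepsilon}$. We derive (4) from this.

Fix $t\in[s-2,s+1]$. Measure distances in the norm whose unit ball is the John ellipsoid of $K(t)$, with its center as origin. By (2), this ball has volume at least $c$.

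We first show that $K_{1-\theta}(t)\subset\tilde K(t+\varepsilon)$. If $x\in K_{1-\theta}(t)$, the open ball of radius $\theta$ about $x$ lies in $K(t)$. If $x\notin\tilde K(t+\varepsilon)$, some halfspace containing $x$ misses that convex set. We then get a ball of radius $\theta/3$ on which $f>e^{-t}$ and $\tilde f\le e^{-t-\varepsilon}$, which is impossible.

Next we show that $\tilde K(t-\varepsilon)\subset K_{1+\theta}(t)$ for $t=s+\varepsilon$. By the first step, $\tilde K(t-\varepsilon)\supset K_{1-\theta}(t-2\varepsilon)$. By (1), $K(t-2\varepsilon)$ contains a translate of $\frac12K(t)$. Hence $\tilde K(t-\varepsilon)\cap K(t)$ contains a ball $U$ of radius $1/4$.

If the inclusion fails, then by convexity $\tilde K(t-\varepsilon)$ contains a boundary point $x$ of $K_{1+\theta}(t)$. This point has norm at most $2d$ and distance at least $\theta$ from $K(t)$. With $\mu=\theta/(4d)$, the ball $(1-\mu)x+\mu U$ lies in $\tilde K(t-\varepsilon)$ and within distance $3d\mu<\theta$ of $x$. It has radius $\theta/(16d)$, and on it $\tilde f>e^{-t+\varepsilon}$ and $f\le e^{-t}$. This is again impossible. □

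The next lemma uses small centrally symmetric sets, as is customary for floating bodies; cf. Bárány and Larman (1988) and Fresen (2013).

**Lemma 3.** *For $u\ge1$ and $0<\eta<1$, we have $HD(\cdot,P)\ge c\eta^de^{-u}$ on $K_{1-\eta}(u)$. For all large $t$,*
$$r(t-B_0\log t)\le\rho(t)\le r(t+B_0\log t).\tag{7}$$

*Proof.* Each $x\in K_{1-\eta}(u)$ is the center of an ellipsoid in $K(u)$ of volume at least $c\eta^d$. A halfspace containing $x$ contains at least half of it. This proves the first claim.

Take $u=t-B_0\log t+1$ and $\eta=t^{-m-1}$. Then $K_{1-\eta}(u)\subset D(t)$, and Assumption 2 gives
$$\rho(t)\ge(1-\eta)r(u)\ge r(u)-r'(u)\ge r(u-1).$$

For the upper bound, take $u=t+B_0\log t$. A point outside $K(u)$ lies in a halfspace that misses $K(u)$. By (2), its depth is at most $T(u)\le e^{-t}$. □

**Lemma 4.** *Suppose that $\delta_L:=w\kappa(r)+1/\sigma\le1$, and put $A=V'(\sigma)$. For each $q\in[p/2,4\sigma p]$ there is a $t\in J$ with $T(t)=q$. It satisfies $e^{-t}A\asymp q$, and the set $F_t=\{\hat f\le e^{-t}\}$, which is contained in $\{f\le e^{-t}\}$, satisfies*
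$$P\big(\{f\le e^{-t}\}\setminus F_t\big)+\int_{F_t}(\hat f-f)\,d\lambda\le C_1\delta_Lq.\tag{8}$$

*Proof.* Let $\widehat V(t)=\lambda\{\hat f>e^{-t}\}$, $\hat r=\widehat V^{1/d}$ and $r_*=r'(s-2)$. Assumption 2 gives $\theta r(s+\varepsilon)\le\varepsilon r_*$. The inner set $I$ and the outer set $O$ in (4) therefore satisfy
$$\lambda(O)^{1/d}\le r(s)+2\varepsilon r_*,\qquad\lambda(I)^{1/d}\ge r(s)-(1+2\varepsilon)r_* .$$
By Lemma 1,
$$\hat r(t)\le r(s)+2\varepsilon r_*+(t-s)(1+4\varepsilon)r_*,\qquad t\ge s.\tag{9}$$
For $s\le t\le\max J$, concavity gives $r(t)\ge r(s)+(t-s)e^{-\kappa(r)}r_*$. Subtracting,
$$0\le\hat r(t)-r(t)\le C\delta_Lr_*,\qquad s\le t\le\max J.\tag{10}$$

On $J$ we have $r\asymp r(\sigma)$, and $r'\asymp r_*$ because $\kappa(r)\le1$. Also $r_*\le Cr(\sigma)/\sigma$. Thus
$$V'\asymp A\quad\text{and}\quad\widehat V-V\le C\delta_LA\qquad\text{on }[s,\max J].$$
Assumption 2 and (2) give $c\sigma^{-m}\le A\le C\sigma^d$. By (2) and (9), $V'(y)+\widehat V(y)\le Cy^d$ for all $y\ge s$.

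Let $s\le t\le\max J-B\ell/2$. Then
$$\int_{\max J}^\infty e^{-y}\big(V'(y)+\widehat V(y)\big)\,dy\le Ce^{-t}\sigma^{d-B/2}\le e^{-t}A/\sigma .$$
Consequently $T(t)\asymp e^{-t}A$. As $t$ runs through this interval, the continuous function $T$ decreases from above $4\sigma p$ to below $p/2$. Finally, by the layer-cake formula, the left side of (8) is at most
$$e^{-t}\big(\widehat V(t)-V(t)\big)+\int_t^\infty e^{-y}\big(\widehat V(y)-V(y)\big)\,dy\le C\delta_Le^{-t}A.\qquad\square$$

**Proof of Theorem 1.** If $F\subset\mathcal Q\cap\widehat{\mathcal Q}$, then both $\hat f1_{\widehat{\mathcal Q}}$ and $f1_{\mathcal Q}$ dominate $f1_F$ and have integral at most $p$. Therefore
$$L_n\le2\big(1-P(F)/p\big).\tag{11}$$

(a) Since $L_n\le2$, we may assume that $\delta_L\le1$ and $C_1\delta_L\le1/2$. Apply Lemma 4 with $q=(1-C_1\delta_L)p$. By (8), $\widehat P(F_t)\le p$, so $F_t\subset\mathcal Q^L(p)\cap\widehat{\mathcal Q}^L(p)$. Also $P(F_t)\ge(1-2C_1\delta_L)p$. Now use (11).

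(b) Put $\delta=\delta_L+w\kappa(\rho)$. We may assume that $\omega\delta$ is below a small constant. In particular, $\omega\le\sigma$ and $\kappa(\rho)\le1$.

We first locate $G$. Choose $t_0$ and $t_1$ with $T(t_0)=\omega p$ and $T(t_1)=4\omega p$. By (8), $\widehat P(F_{t_0})\le2\omega p<\widehat P(F_{t_1})$, so $F_{t_0}\subset G\subset F_{t_1}$. Since $T$ is strictly decreasing, Assumption 3 gives
$$f\le e^{-t_0}\le C\omega p/A\qquad\text{on }\mathcal Q^D(p).\tag{12}$$
Another application of (8) yields
$$P\big(\mathcal Q^D(p)\setminus G\big)+\int_G(\hat f-f)\,d\lambda\le C\omega\delta p.\tag{13}$$

Next we locate the depth level. For $y\ge\sigma$, the function $y\mapsto P(D(y)^c)$ is continuous, because $\rho$ is. It is at least $e^{-y}$ and tends to zero. Given $q\in[p/2,p]$, we can thus choose $y\ge\sigma$ with $P(D(y)^c)=q$. Then $D(y)^c\subset\mathcal Q^D(p)$.

Put $u=\log(1/p)+(d+1)\ell$. If $y\ge u+B_0\ell$, then $K_{1-\theta}(u)\subset D(y)$ by Lemma 3. Using (2), (12) and $V(u)\le C\sigma^mA$, we would obtain
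$$q\le T(u)+e^{-t_0}d\,\theta\,V(u)\le Cp/\sigma+C\omega p\sigma^{-3}<p/2 .$$
Hence $y<u+B_0\ell$, and so $y\in[\sigma,\max J]$.

Now we extrapolate the depth regions. Let $\widehat D(y)=\{\widehat{HD}>e^{-y}\}$. Repeat the derivation of (10), with (5) in place of (4). It gives
$$\lambda(\widehat D(y))^{1/d}-\rho(y)\le C\delta\rho'(s-2)\le C\delta\rho'(y).$$
By (7), $\rho(y)\le Cr(\sigma)$. By (7) and concavity,
$$\rho'(y)\le\frac{\rho(y)-\rho(y-\ell)}{\ell}\le\frac{r(y+2B_0\ell)-r(y-\ell-2B_0\ell)}{\ell}\le Cr_* .$$
It follows that $\lambda(\widehat D(y)\setminus D(y))\le C\delta A$. By (12),
$$P\big(\widehat D(y)\setminus D(y)\big)\le C\omega\delta p.\tag{14}$$

Let $F=G\setminus\widehat D(y)$, a subset of $D(y)^c$. By (13) and (14), there is a $C_2$, independent of $q$, with
$$q-C_2\omega\delta p\le P(F)\le\widehat P(F)\le q+C_2\omega\delta p .$$
Take $q=(1-C_2\omega\delta)p$. Then $F\subset\mathcal Q^D(p)\cap\widehat{\mathcal Q}^D(p)$, and (11) completes the proof. □

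**Proof of Theorem 2.** (a) Put $S=\log N$ and $W=Z+\log S$. We may assume that $N$ is large and $W\le\sqrt S$, since otherwise the bound is trivial. For $N\le n\le N^2$ we then have $p_n\ge n^{-2}$, $w\le2W$ and $J=J_n\subset[S/2,3S]$.

For a fixed $u$, the condition $u\in J_n$ confines $\log n$ to an interval of length $CW$. Hence $\sum_{n:\,u\in J_n}1/n\le CW$. The number $\kappa(r)$ is the mass of $(\min J_n,\max J_n]$ under the positive measure $-d\log r'$. Fubini's theorem gives
$$\langle\kappa(r)\rangle_N\le\frac{CW}{S}\log\frac{r'(S/2)}{r'(3S)}\le\frac{CW\Lambda_N}{S},$$
where the last step uses $c_0t^{-m}\le r'(t)/r(t)\le1/t$.

By (7), $r(t/2)\le\rho(t)\le r(2t)$ for large $t$. By concavity, $\rho'(t)\le Cr(t)/t$ and
$$\rho'(t)\ge\frac{\rho(6t)-\rho(t)}{5t}\ge\frac{r(3t)-r(2t)}{5t}\ge\frac{r'(3t)}5 .$$
So $\langle\kappa(\rho)\rangle_N$ satisfies the same bound. The claim follows from Theorem 1, because $\Omega_n^c$ contributes at most $3/n$.

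(b) Apply (a) on the blocks $[N_j,N_j^2]$ with $N_j=2^{2^j}$. The block averages tend to zero, and hence
$$\frac1{\log N}\sum_{n\le N}\frac{R_n+\mathbb EL_n}{n}\to0.$$
By Markov's inequality, each set $\{n:R_n+\mathbb EL_n>1/k\}$ has logarithmic density zero. The usual diagonal argument over $k$ produces $\mathcal N$. □

The lower bounds use Le Cam's two-point method. Let $f_0,f_1$ have target regions $\mathcal Q_0,\mathcal Q_1$, and suppose that
$$\int_{\mathcal Q_0\Delta\mathcal Q_1}\min(f_0,f_1)\,d\lambda\ge\gamma p,\qquad 0<\gamma\le1 .$$
The two relative errors of any set then add up to at least $\gamma$. With TV the total variation distance, every estimator satisfies
$$R_n(f_0)+R_n(f_1)\ge\gamma\big(1-\mathrm{TV}(P_0^n,P_1^n)\big).\tag{15}$$

**Proof of Theorem 3.** All densities below are spherical and strictly decreasing in the radius. Both regions are therefore the exterior of the same ball.

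(a) and (b). Let $\psi\ge0$ be a $C^2$ function supported in $[-2,3]$ and equal to a positive constant on $[-1,2]$. For $0<h\le1$ and $\xi_j\in\{0,1\}$, let
$$f_\xi(x)\propto\exp\Big\{-\|x\|^2-h^2\sum_{j\ge2+1/h}\xi_j\,\psi\big(\|x\|/h-j\big)\Big\}.$$
Scale $\psi$ so that the Hessian of $-\log f_\xi$ lies between $I$ and $3I$ for all $h$ and $\xi$. Then $f_\xi\in\mathcal G(2,b)$ with $b=b(d)$. The hazard rate of $\|X\|$ at a large radius $a$ is of order $a$, uniformly in $h$ and $\xi$.

Let the $\xi_j$ be independent fair coin tosses. We claim that, for a small $c_1$ and a large $C_3$, the Bayes risk at sample size $n$ is at least $ch^2$ whenever $n$ is large and
$$C_3/\sqrt\sigma\le h\le c_1\min\{1,w/\sqrt\sigma\}.\tag{16}$$

Let $a_n\asymp\sqrt{\log(1/p)}$ be the upper $p$-quantile of $\|X\|$ for $\xi=0$. Any two of the log-densities differ by at most $Ch^2$. For every $\xi$, the upper $p$-quantile is therefore within $Ch^2/a_n\le h/2$ of $a_n$. Take $j=\lfloor a_n/h\rfloor$, fix all other coordinates of $\xi$, and let $P_0,P_1$ correspond to $\xi_j=0,1$.

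The $j$th perturbation is supported in $\{\|x\|\ge a_n-3h\}$. By (16), $ha_n\le Cc_1w$. If $c_1$ is small, this set has probability at most
$$Cp\,e^{Cha_n}\le\pi_n:=Cp\,e^{w/2}$$
under both laws. Here $\pi_n\to0$ and $n\pi_n=C\sigma e^{-w/2}$. Thus
$$\mathrm{TV}(P_0^n,P_1^n)\le Cnh^2\pi_n\le Cw^2e^{-w/2}\le1/2 .$$

Since $ha_n$ is large, at least half of the $P_0$-mass of $\mathcal Q_0$ lies within $h/2$ of its boundary. The $j$th perturbation equals a fixed positive multiple of $h^2$ there. The two normalizing constants differ by a factor of at most $1+Ch^2\pi_n$. Hence $P_1(\mathcal Q_0)\le(1-ch^2)p$, and $P_1(\mathcal Q_1\setminus\mathcal Q_0)\ge ch^2p$. The densities are comparable, so (15) holds with $\gamma=ch^2$. Averaging over the other coordinates proves the claim.

For (a), take $h=c_1\min\{1,(Z+\log\log N)/\sqrt{2\log N}\}$. It satisfies (16) for all $N\le n\le N^2$. Average the Bayes risks over these $n$.

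For (b), a fixed small $h$ satisfies (16) for all large $n$. The risks are bounded, so by the reverse Fatou lemma $\limsup_N\langle R_n\rangle_N>0$ for some $\xi$. This excludes convergence to zero along a set of logarithmic density one.

(c) Put $a_j=4^j$ and
$$f_\xi(x)=\frac1{I_\xi}\exp\Big\{-\|x\|^2-\sum_{j\ge1}\xi_j(\|x\|-a_j)_+(3a_j-\|x\|)_+\Big\},$$
with $I_\xi$ the normalizing constant. Setting $\xi_j=1$ replaces the parabola by its chord on $[a_j,3a_j]$. So $f_\xi$ is log-concave, $V(t)\asymp t^{d/2}$ and $c\le I_\xi\le\pi^{d/2}$. Assumptions 1–3 hold with $m=\omega=1$. Let
$$n_j=\Big\lceil4\pi^{d/2}\Big/\int_{\|x\|\ge a_j}e^{-\|x\|^2}dx\Big\rceil .$$

Fix all coordinates except $\xi_j$, and let $P_0,P_1$ correspond to $\xi_j=0,1$. Use the variable $u=2a_j(\|x\|-a_j)$. On $u>0$, the measures $n_jP_0$ and $n_jP_1$ have densities $\alpha e^{-u}$ and $\alpha e^{-2u}$, for some $\alpha\in[4,C]$, up to $L_1$ errors that vanish uniformly as $j\to\infty$.

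The boundaries of the two regions for $p=1/n_j$ thus lie at $u=\log\alpha+o(1)$ and $u=\frac12\log(\alpha/2)+o(1)$. So (15) applies with a constant $\gamma>0$.

Under both laws, the whole sample lies in $\{\|x\|<a_j\}$ with probability at least $c$. Conditionally on this event, the two sample distributions agree. Hence $1-\mathrm{TV}(P_0^{n_j},P_1^{n_j})\ge c$. For fair coin tosses $\xi_j$, the Bayes risk at $n_j$ is therefore bounded away from zero. The reverse Fatou lemma gives the required $\xi$. □

**Proof of Proposition 3.** Write points as $(x,y)\in\mathbb R\times\mathbb R^{d-1}$, and let $f_0\propto e^{-|x|}1\{\|y\|<1\}$. Then $V(t)=t$, and the same holds for every affine image of $f_0$. For $\|y\|=1-\eta<1$,
$$ce^{-|x|}\eta^{d/2}\le HD\big((x,y),P_0\big)\le C\eta^{d/2}.$$
The upper bound comes from a cap of the unit ball $U$ of $\mathbb R^{d-1}$. The lower bound comes from the set $[x-1,x+1]\times(U\cap(2y-U))$, which is symmetric about $(x,y)$.

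Write $\mathcal Q_0=\{HD(\cdot,P_0)\le\beta\}$, with $P_0(\mathcal Q_0)=p$. Since $d\ge3$, the lower bound gives
$$p\le C\int e^{-|x|}\big(\beta e^{|x|}\big)^{2/d}dx\le C\beta^{2/d}.$$
The upper bound then shows that $\mathcal Q_0^c\subset\{\|y\|\le1-c_2p\}$, for some constant $0<c_2\le1/(2d)$.

Let $P_1$ be the image of $P_0$ under $(x,y)\mapsto(x,(1+c_2p)y)$. The set $\mathcal Q_1^c$ is the image of $\mathcal Q_0^c$. It contains $\mathcal Q_0^c$ and lies in $\{f_0>0\}$, where $f_1=(1+c_2p)^{1-d}f_0$. Therefore
$$\int_{\mathcal Q_0\Delta\mathcal Q_1}\min(f_0,f_1)\,d\lambda=(1-p)\big(1-(1+c_2p)^{1-d}\big)\ge cp .$$
Moreover, $\mathrm{TV}(P_0^n,P_1^n)\le ndc_2p\le1/2$. Now apply (15). □
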